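# A Short Proof of Sharp Bounds for Learning Initial Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Helmbold and Long (2012) that knowing the distribution of the instances helps when learning initial intervals in the prediction model. They showed that the optimal mistake probability after $m$ examples is at most $\left(\frac12+o(1)\right)\frac1m$ if the distribution is known, and at least $\left(\frac1{\sqrt e}-o(1)\right)\frac1m$ if it is not. We prove the bounds $\frac1{2(m+1)}$ and $\frac1{m+2}$ for every $m$. The second bound is exact, and it raises the constant $1/\sqrt e$ to $1$.

**Keywords:** Prediction model, initial intervals, semi-supervised learning, Ramsey's theorem.

## 1. Introduction

Can unlabeled data help a learner locate a threshold on the line? The prediction model (Haussler et al., 1994) makes this question precise. An unknown threshold $\theta$ gives the label $+$ to the points of $(-\infty,\theta]$ and the label $-$ to the rest. An algorithm sees $m$ labeled points and guesses the label of one more, where all $m+1$ points are independent draws from a distribution $D$. Following Ben-David et al. (2008), we model an unlimited supply of unlabeled data by telling the algorithm $D$.

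Write $\mathrm{opt}(m)$ for the best worst-case mistake probability when $D$ is unknown, and $\mathrm{opt}_D(m)$ for its counterpart when $D$ is known. Helmbold and Long (2012) separated the two by proving

$$
\mathrm{opt}(m)\ge\left(\frac1{\sqrt e}-o(1)\right)\frac1m
\qquad\text{and}\qquad
\mathrm{opt}_D(m)\le\left(\frac12+o(1)\right)\frac1m\ \text{ for all }D. \tag{1}
$$

Their lower bound puts an atom at a random threshold and takes seven lemmas. It passes to an auxiliary experiment with open targets, analyzes the Bayes optimal predictor when the atom is sampled zero times and when it is sampled once, and optimizes the mass of the atom. Their upper bound averages over cyclic shifts of the sample and estimates an integral in five cases. Both use a formula for the second moment of uniform spacings.

This paper proves stronger forms of both inequalities without these steps. For the lower bound, we take $D$ to be uniform on a set where the algorithm responds essentially only to the relative order of its inputs. We draw the threshold from $D$ as well. If no training point separates the threshold from the test point, then exchanging the two flips the correct label and barely affects the prediction. This situation has probability about $2/(m+2)$, and the algorithm is wrong in it about half of the time.

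For the upper bound we keep the algorithm of Helmbold and Long and replace its analysis. Its error is $|a-b|/2$, where $a$ and $b$ are the distances from the threshold to the nearest points on its two sides. The identity $|a-b|=a+b-2\min(a,b)$ bounds the expectation in a single calculation.

**Related work.** Haussler et al. (1994) placed $\mathrm{opt}(m)$ between $(\frac12-o(1))/m$ and $(1+o(1))/m$. Li et al. (2001) showed that the constant $1$ is needed for certain other classes of VC-dimension one. For initial intervals, we know of no earlier improvement of (1) and no other proof of it. Darnstädt et al. (2013) and Golovnev et al. (2019) found larger benefits of knowing $D$ for Boolean projections under particular families of distributions.

Using Ramsey's theorem to make an algorithm order-invariant is an established technique (Moran et al., 1985). The closest use is by Alon et al. (2019), who studied private learning of thresholds. Our coloring in Section 3.1 is theirs with two changes: the labels switch sign at the held-out point, and the sample comes in random order. Correa et al. (2019) used Ramsey's theorem to build hard i.i.d. instances for prophet inequalities. In statistics, Yu and Chow (1991) proved a result of a similar kind, that an order-invariant estimator of a distribution function is minimax. What we add is the exchange argument of Section 3.2 and the direct calculation in Section 4.

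## 2. Further Preliminaries and Main Results

Algorithms may be randomized and may depend on the order of the examples. Let $\mathrm{Err}_m(\mathcal A;D,\theta)$ be the probability that $\mathcal A$ mislabels the test point. Then

$$
\mathrm{opt}(m)=\inf_{\mathcal A}\sup_{D,\theta}\mathrm{Err}_m(\mathcal A;D,\theta),
\qquad
\mathrm{opt}_D(m)=\inf_{\mathcal A}\sup_{\theta}\mathrm{Err}_m(\mathcal A;D,\theta).
$$

The next two theorems imply (1).

**Theorem 1** *For every $m$, $\ \mathrm{opt}(m)\ge\frac1{m+2}$.*

**Theorem 2** *For every $m$ and every distribution $D$ on $\mathbb R$, $\ \mathrm{opt}_D(m)\le\frac1{2(m+1)}$.*

Helmbold and Long used a separate construction to force error $(1-o(1))/m$ on maximum margin algorithms. That result also follows from Theorem 1, which applies to all algorithms.

Our last theorem is not needed for (1). It shows that Theorem 1 is exact.

**Theorem 3** *For every $m$, $\ \mathrm{opt}(m)\le\frac1{m+2}$.*

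We write $U$ for the uniform distribution on $(0,1)$. An *$r$-subset* is a subset with $r$ elements.

## 3. Proof of Theorem 1

Our only tool is Ramsey's theorem. We include its textbook proof to keep the argument self-contained.

**Lemma 4 (Ramsey, 1930)** *If the $r$-subsets of an infinite set $H_0\subseteq\mathbb N$ are colored with finitely many colors, then $H_0$ has an infinite subset whose $r$-subsets all have the same color.*

**Proof:** We use induction on $r$. The case $r=1$ is the pigeonhole principle. For $r>1$ and $j=1,2,\dots$, let $h_j=\min H_{j-1}$, and give each $(r-1)$-subset $Y$ of $H_{j-1}\setminus\{h_j\}$ the color of $Y\cup\{h_j\}$. By induction, there is an infinite $H_j\subseteq H_{j-1}\setminus\{h_j\}$ whose $(r-1)$-subsets all receive one color $c_j$. Some color equals $c_j$ for infinitely many $j$, and the corresponding $h_j$ form the required set. ∎

### 3.1. Choosing the distribution

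Fix $m$, an algorithm $\mathcal A$, and an integer $N>\binom{m+2}2$.

For an $(m+1)$-subset $X$ of $\mathbb N$ and $1\le i\le m+1$, let $p_i(X)$ be the probability that $\mathcal A$ predicts $+$ on the following input.

- The test point is the $i$th smallest element of $X$.
- The training points are the other $m$ elements, in uniformly random order. Those below the test point are labeled $+$, and those above it are labeled $-$.

Color $X$ by the vector $\left(\lfloor Np_1(X)\rfloor,\dots,\lfloor Np_{m+1}(X)\rfloor\right)$. There are finitely many colors, so Lemma 4 gives a set $H$ of $N$ integers such that

$$
|p_i(X)-p_i(X')|\le\frac1N\quad\text{for all $i$ and all $(m+1)$-subsets $X,X'$ of $H$.} \tag{2}
$$

Let $D$ be the uniform distribution on $H$.

### 3.2. Exchanging the threshold and the test point

Draw the $m$ training points, the test point $x$, and the threshold $\theta$ independently from $D$.

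**Lemma 5** *Given that these $m+2$ draws are distinct, $\mathcal A$ makes a mistake with probability at least $\frac{1-1/N}{m+2}$.*

**Proof:** Condition further on the set $Z=\{z_1<\dots<z_{m+2}\}$ of values drawn. All $(m+2)!$ assignments of these values to the draws are equally likely. For each $1\le i\le m+1$, consider two events.

- $x=z_i$ and $\theta=z_{i+1}$. The correct label is $+$, and $x$ is the $i$th smallest element of $Z\setminus\{z_{i+1}\}$.
- $x=z_{i+1}$ and $\theta=z_i$. The correct label is $-$, and $x$ is the $i$th smallest element of $Z\setminus\{z_i\}$.

In both events the training points arrive in uniformly random order, labeled $+$ below $x$ and $-$ above $x$. The conditional mistake probabilities are therefore

$$
1-p_i(Z\setminus\{z_{i+1}\})\qquad\text{and}\qquad p_i(Z\setminus\{z_i\}).
$$

By (2), their sum is at least $1-1/N$. These $2(m+1)$ events are disjoint, and each has probability $\frac1{(m+1)(m+2)}$. Summing over the $m+1$ values of $i$ proves the lemma. ∎

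### 3.3. Putting it together

By the union bound, the draws are distinct with probability at least $1-\binom{m+2}2/N$. Since the worst threshold is at least as bad as a random one, some $\theta\in H$ satisfies

$$
\mathrm{Err}_m(\mathcal A;D,\theta)\ge\left(1-\frac1N\binom{m+2}2\right)\frac{1-1/N}{m+2}.
$$

Letting $N\to\infty$ gives $\sup_{D,\theta}\mathrm{Err}_m(\mathcal A;D,\theta)\ge\frac1{m+2}$. As $\mathcal A$ was arbitrary, Theorem 1 follows.

## 4. Proof of Theorem 2

We begin with the standard quantile reduction to the uniform distribution. It was used for this problem by Ben-David et al. (2008) and, allowing atoms, by Helmbold and Long (2012).

**Lemma 6** *For every $D$, $\ \mathrm{opt}_D(m)\le\mathrm{opt}_U(m)$.*

**Proof:** Let $F$ be the distribution function of $D$, and put $Q(u)=\min\{x:F(x)\ge u\}$ for $0<u<1$. Then $Q(u)\le\theta$ if and only if $u\le F(\theta)$. So we may generate each instance as $x=Q(u)$ with $u\sim U$, and its label is the label of $u$ under the threshold $F(\theta)$.

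Given $x$, the hidden value $u$ is uniform on $[F(x^-),F(x)]$, which is a single point unless $x$ is an atom. An algorithm that knows $D$ can replace each training and test instance by an independent uniform draw from its interval, keeping the labels. The resulting data are distributed exactly as for the distribution $U$ and the threshold $F(\theta)$. Any algorithm for $U$ can then be applied. ∎

Now let $D=U$, so that we may assume $\theta\in[0,1]$. Let $x_+$ be the largest positive training point, or $0$ if there is none. Let $x_-$ be the smallest negative training point, or $1$ if there is none. The algorithm predicts with the threshold $\hat\theta=(x_++x_-)/2$.

Put $a=\theta-x_+$ and $b=x_--\theta$. Given the sample, the mistake probability is $|\hat\theta-\theta|=|a-b|/2$. For $t\ge0$,

- $a>t$ exactly when $t<\theta$ and the sample misses $[\theta-t,\theta]$;
- $b>t$ exactly when $t<1-\theta$ and the sample misses $(\theta,\theta+t]$.

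With $\mu=\min(\theta,1-\theta)$, it follows that $\min(a,b)>t$ exactly when $t<\mu$ and the sample misses $[\theta-t,\theta+t]$. Integrating these three tail probabilities gives

$$
\begin{aligned}
\mathbb E|a-b|
&=\mathbb E\,a+\mathbb E\,b-2\,\mathbb E\min(a,b)\\
&=\int_0^{\theta}(1-t)^m\,dt+\int_0^{1-\theta}(1-t)^m\,dt-2\int_0^{\mu}(1-2t)^m\,dt\\
&=\int_0^{\mu}(1-t)^m\,dt+\int_0^{1-\mu}(1-t)^m\,dt-\int_0^{2\mu}(1-t)^m\,dt .
\end{aligned}
$$

In the last line, the first integral is at most the third, and the second is at most $\int_0^1(1-t)^m\,dt=\frac1{m+1}$. Hence the mistake probability is at most $\frac1{2(m+1)}$ for every $\theta$. With Lemma 6, this proves Theorem 2.

## 5. Proof of Theorem 3

We use the randomized one-inclusion strategy and leave-one-out argument of Haussler et al. (1994), written out for initial intervals.

If the test point is at or below a positive training point, predict $+$. If it is at or above a negative one, predict $-$. These predictions are always correct. Otherwise, predict $-$ with probability $\frac{k+1}{m+2}$, where $k$ is the number of positive training examples, counted with repetition.

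Fix $\theta$ and a sequence of $m+1$ points, of which $j$ are positive. Let each entry in turn be the test point, with the others as the sample.

- A positive entry can be mislabeled only if it is strictly larger than every other positive entry. At most one entry qualifies. For it $k=j-1$, so its mistake probability is $\frac j{m+2}$.
- Likewise, at most one negative entry can be mislabeled. For it $k=j$, so its mistake probability is $\frac{m+1-j}{m+2}$.

The $m+1$ mistake probabilities thus sum to at most $\frac{m+1}{m+2}$. When the sequence is drawn i.i.d. from $D$, each of them has expectation $\mathrm{Err}_m(\mathcal A;D,\theta)$. Dividing by $m+1$ proves Theorem 3.

## 6. Conclusion

The optimal mistake probability for initial intervals under an unknown distribution is exactly $1/(m+2)$. Knowing the distribution improves it by a factor of at least $2(m+1)/(m+2)$. The limiting factor $2$ cannot be increased in the worst case, because the $(\frac12-o(1))/m$ lower bound of Haussler et al. (1994) also applies to algorithms that know $D$.

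Our hard distribution comes from Ramsey's theorem and is not explicit. The construction of Helmbold and Long therefore still shows something that ours does not: part of the gap already appears for distributions close to $U$.
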